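# THE ITERATIVE PROPORTIONAL FITTING PROCEDURE UNDER RANDOM MARGINALS: MEAN $L_1$-ERROR AND MEAN NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

The Iterative Proportional Fitting procedure is studied for a fixed connected nonnegative weight matrix, with row and column marginals drawn from a Lipschitz density on the pairs of probability vectors. The marginals need not admit a fit. Almost surely the $L_1$-error approaches its limit exponentially fast. On average it can be much slower. After $t$ steps the mean error exceeds the mean limit by $(4\pi^2/3)M_2\,t^{-2}$, up to terms of smaller order. The mean number of steps needed to come within $\epsilon$ of the limit is $2M_1\log^2(1/\epsilon)+O(\log(1/\epsilon))$. The constants $M_1$ and $M_2$ depend on the density and on the positions of the zero weights, but not on the sizes of the positive weights. For uniformly distributed marginals they are rational numbers given by counts of hypertrees, they are positive as soon as one weight vanishes, and they are at most linear in the number of rows and columns.

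*AMS subject classification.* 62H17; 65F35; 68W40.

*Key words and phrases.* Matrix scaling, Sinkhorn algorithm, average-case analysis, root polytope, hypertree.

**1. Introduction.** The Iterative Proportional Fitting (IPF) procedure rescales the rows and the columns of a nonnegative $k\times\ell$ *weight matrix* $A$ in turn, aiming at *row marginals* $r$ and *column marginals* $s$ with equal totals. Pukelsheim and Simeone (2009) monitor its iterates $A(t)$ through the $L_1$-error

$$f(t)=\frac12\sum_{i\le k}\big|a_{i+}(t)-r_i\big|+\frac12\sum_{j\le\ell}\big|a_{+j}(t)-s_j\big|.$$

They show that the error decreases to

$$\lambda=\max_{I\subseteq\{1,\dots,k\}}\big(r_I-s_{J_A(I)}\big),$$

where $J_A(I)$ is the set of columns with a positive weight in some row of $I$. The limit thus depends on $A$ only through its zeros.

Their three examples share a single weight matrix and differ only in the marginals. The error tends to zero exponentially in the first, tends to zero like $1/t$ in the second, and has a positive limit in the third. We ask what speed results when the matrix is kept and the marginals are averaged over, and whether this speed also depends on the zeros alone.

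Let $A$ be connected, and let the probability vectors $r$ and $s$ be random with a Lipschitz joint density. Let $T_\epsilon$ be the first step with $f(t)\le\lambda+\epsilon$. We prove that, for some $c>0$,

$$\mathbb E f(t)=\mathbb E\lambda+\frac{4\pi^2}{3}\,\frac{M_2}{t^2}+O(t^{-2-c}),\qquad \mathbb E\,T_\epsilon=2M_1\log^2\frac1\epsilon+O\Big(\log\frac1\epsilon\Big).$$

The constants $M_1$ and $M_2$ are explicit integrals over the boundary between solvable and unsolvable marginals. The sizes of the positive weights enter only the remainder terms. For the matrix of the three examples and uniform marginals,

$$\mathbb E f(t)=\frac16+\frac{2\pi^2}{45\,t^2}+O(t^{-2-c}),\qquad \mathbb E\,T_\epsilon\sim\frac13\log^2\frac1\epsilon .$$

The mean speed is therefore none of the speeds seen in the examples. It is set by a layer of marginals of width about $1/t$, inside which the error is still about $1/t$ above its limit.

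**1.1. The literature on the speed of convergence.** When the fit is a scaling of $A$, convergence is exponential, at a rate governed by a singular value of the fit and hence by the weights (Soules 1991, Knight 2008). He (2026) gives global bounds in terms of the spectral gap at the fit. When a fit exists but has more zeros than $A$, the error is at least of order $1/t$ (Qu, Galichon, Gao and Ugander 2025). Wang (2026a, 2026b) proves upper bounds of order $(\log t)/t$ and then $1/t$. His constants contain the reciprocal of the smallest nonzero difference $|r_I-s_J|$, which has infinite mean under uniform marginals.

When no fit exists, the even and the odd steps converge separately (Gietl and Reffel 2013). Aas (2014) and Brossard and Leuridan (2018) describe the two limits. Hayashi, Hirai and Sakabe (2024) show that the row sums approach their limits at rate $O(t^{-1/2})$.

The closest work is Holmes (2026). For two connected diagonal blocks with exactly matching totals he finds the coefficient of $1/t$ in the error, which depends on the totals only, and the next term. He also finds the transition to exponential convergence when small weights are put into the zero block. Our Theorem 1 is a transition law for moving the marginals instead, toward the unsolvable side as well as the solvable one. Averaging requires its error terms to be controlled as other constraints become nearly tight, and it requires estimates for all remaining marginals. We know of no earlier determination of the mean error or of the mean number of steps over marginals.

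**1.2. The literature behind the proofs.** Reading average complexity off the volume near the ill-posed instances is a classical idea, see Demmel (1988). Our Lemma 1 combines known devices. These are the entropy inequalities of Csiszár and Tusnády (1984), the recursion of Dvurechensky, Gasnikov and Kroshnin (2018), the halving of time in Ghosal and Nutz (2025), and approximate scalings of logarithmic size as in Allen-Zhu, Li, Oliveira and Wigderson (2017) and Wang (2026a). Lemma 2 is a Cheeger-type argument. The reduction to one slow variable parallels Holmes (2026), and the cycle argument in Theorem 1 comes from Theorem 5 of Pukelsheim and Simeone (2009). Section 6 uses Postnikov's (2009) volume formula for root polytopes.

**1.3. Section overview.** Section 2 recalls the procedure and its limits. Section 3 gives estimates for general marginals. Section 4 treats marginals for which exactly one equation $r_I=s_J$, up to complementation, is nearly satisfied (Theorem 1). Section 5 derives the main results (Theorems 2 and 3). Section 6 evaluates the constants for uniform marginals (Theorem 4) and gives examples.

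**1.4. Notation.** Rows and columns are called *lines*. There are $n=k+\ell$ of them, with $k,\ell\ge2$. Throughout, $A$ is *connected*: the bipartite graph that joins $i$ to $j$ when $a_{ij}>0$ is connected. The marginals are positive with $r_+=s_+=1$, and $\mu$ is the smallest of them. Subscripts $I$, $J$, $I\times J$ and $+$ indicate sums, and primes indicate complements.

A *pair* $(I,J)$ consists of a row subset and a column subset, and its *gap* is $|r_I-s_J|$. It is *proper* when $I,I',J,J'$ are all nonempty. The smallest gap of a proper pair is $\gamma$. A *cut* is a proper pair with $a_{I\times J'}=0$. By connectedness, the complement of a cut is not a cut. The *crossing mass* of a pair in a matrix $Y$ is $y_{I\times J'}+y_{I'\times J}$.

The positive constants $C,c$ and those implied by $O(\cdot)$ may change from line to line. They depend only on $A$ and, from Section 5 on, on the density.

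**2. The IPF Procedure.** Start from $A(0)=A$. For even $t\ge0$ put

$$\rho_i(t)=\frac{a_{i+}(t)}{r_i},\quad a_{ij}(t+1)=\frac{a_{ij}(t)}{\rho_i(t)},\quad \sigma_j(t+1)=\frac{a_{+j}(t+1)}{s_j},\quad a_{ij}(t+2)=\frac{a_{ij}(t+1)}{\sigma_j(t+1)}.$$

A fitting problem is *solvable* when some nonnegative matrix has the given marginals and vanishes wherever the weights do. We quote two results.

- The error $f(t)$, $t\ge1$, is nonincreasing, with the limit $\lambda$ displayed above. Solvability is equivalent to $r_I\le s_{J_A(I)}$ for all $I$ (Pukelsheim and Simeone 2009, Pukelsheim 2014).
- The matrices $A(2),A(4),\dots$ converge to a limit $B$ (Gietl and Reffel 2013).

For even $t\ge2$ write $\nu_{ij}=a_{ij}(t+1)$ and $\tau_j=1/\sigma_j(t+1)$. The divisors evolve by averaging,

$$\tau_j=\sum_i\frac{\nu_{ij}}{\nu_{+j}}\rho_i(t),\qquad \rho_i(t+2)=\sum_j\frac{\nu_{ij}}{r_i}\tau_j. \tag{1}$$

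Since $\rho_i(t)\le1/\mu$, we have $\nu_{+j}=s_j/\tau_j\ge\mu^2$. By (1) the limits $\alpha_i=\lim\rho_i(t)$ and $\beta_j=\lim\sigma_j(t+1)$ are positive and finite. The entries stay bounded, so $a_{ij}>0$ implies $\alpha_i\beta_j\ge1$, and $b_{ij}>0$ implies $\alpha_i\beta_j=1$.

For each value $\theta$ among the $\alpha_i$, the rows with $\alpha_i=\theta$ and the columns with $\beta_j=1/\theta$ form a pair $(I,J)$, which we call a *level*. The levels partition the lines, and $B$ is block-diagonal with respect to them. Hence $\theta=s_J/r_I\ge\mu$, and $2\lambda=\sum_i r_i|\alpha_i-1|$ is the sum of the gaps of the levels.

For even $t\ge2$ and a nonempty row set $I$ define

$$m_I=\frac{a_{I+}(t)}{r_I},\qquad V_I(t)=\Big(\sum_{i\in I}r_i\big(\rho_i(t)-m_I\big)^2\Big)^{1/2},\qquad \Delta(t)=\rho_{\max}(t)-\rho_{\min}(t).$$

Two elementary inequalities will be used repeatedly. First, if a pair $(I,J)$ is partitioned into $(I_1,J_1)$ and $(I_2,J_2)$, then every nonnegative matrix $Y$ satisfies

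$$y_{I_1\times J_2}+y_{I_2\times J_1}\ \ge\ |y_{I_1+}-y_{+J_1}|-(y_{I\times J'}+y_{I'\times J}). \tag{2}$$

Second, set aside at most one level $Z$, and suppose that the other levels fall into two groups, with $\theta<1$ and $\theta>1$. Regard $Z$ as a third group. Let $X(t)$ be the mass of $A(t)$ in the cells that join different groups. If $t$ is even and every row outside $Z$ has $\rho_i(t)$ on the same side of one as $\alpha_i$, then

$$f(t)\le\lambda+X(t)+\tfrac12V_Z(t). \tag{3}$$

Here $V_Z$ refers to the rows of $Z$, and is zero if there is no such level. Indeed, $2f(t)$ is at most $V_Z(t)$ plus the sum of $|a_{I+}(t)-r_I|$ over the groups $(I,J)$. Replacing each $a_{I+}(t)$ by $s_J$ changes that sum by at most $2X(t)$, and turns it into $2\lambda$.

**3. Estimates for General Marginals.** Put $L=L(t)=\log(t/\mu)$ and $g(t)=\sum_ir_i|\rho_i(t)-\alpha_i|$.

LEMMA 1 (UNIFORM BOUNDS). *For all marginals and all even $t\ge2$,*

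(i) $\big|\log a_{ij}(t)+\frac t2\log(\alpha_i\beta_j)\big|\le CL$ *whenever $a_{ij}>0$;*

(ii) $\sum_ir_i\big(\sqrt{\rho_i(t)}-\sqrt{\alpha_i}\big)^2\le CL^2/t^2$;

(iii) $g(t)\le CL/t$ *and* $f(t)-\lambda\le CL/t$.

PROOF. I. Fix an even step $T\ge2$, and put $L=L(T)$ and $\omega=\mu^2/(8nT)$. Choose $0<Q\le CL$ such that $a_{ij}e^{-Q}\le\omega$ and $a_{ij}e^Q>1$ for all positive weights.

Take an even-step matrix, with entries $a_{ij}e^{u_i-v_j}\le1$, that is entrywise within $\omega$ of $B$. Mark the $n$ numbers $u_i,v_j$ on the real axis, and shorten every spacing longer than $Q$ to length $Q$. A positive cell whose two marks enclose such a spacing has $u_i-v_j\le-Q$ before and after, so both its values lie in $[0,\omega]$. The other cells do not change. After a translation we have $|u_i|,|v_j|\le nQ$, and the matrices

$$w_{ij}(t)=a_{ij}e^{u_i-v_j}(\alpha_i\beta_j)^{-t/2},\qquad t=0,2,\dots,$$

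are entrywise within $2\omega$ of $B$. Their line sums equal $\alpha_ir_i$ and $s_j$ up to a relative error of $1/(4T)$.

Induction gives $a_{ij}(t)=w_{ij}(t)e^{p_i(t)-q_j(t)}$, where $p(0)=-u$, $q(0)=-v$, and

$$e^{-p_i(t+2)}=\sum_j\frac{w_{ij}(t)}{\alpha_ir_i}e^{-q_j(t)},\qquad e^{q_j(t+2)}=\sum_i\frac{w_{ij}(t+2)}{s_j}e^{p_i(t+2)}.$$

Each of these steps increases the largest modulus by at most $1/T$. Hence $|p_i(t)|,|q_j(t)|\le nQ+1$ for $t\le T$, which proves (i).

II. For even $t\in[2,T]$ let $D(t)=\sum b_{ij}\log\big(b_{ij}/a_{ij}(t)\big)\ge0$. Then

$$D(t)=\sum b_{ij}\log\frac{b_{ij}}{w_{ij}(t)}-\sum a_{ij}(t)\log\frac{a_{ij}(t)}{w_{ij}(t)}+\sum\big(a_{ij}(t)-b_{ij}\big)\big(p_i(t)-q_j(t)\big).$$

The first sum is at most $CL/T$. This follows from $b\log(b/w)\le(b-w)(1-\log w)$ for $w\le b\le1$, and from $w_{ij}(t)=w_{ij}(0)\ge e^{-CL}$ when $b_{ij}>0$. The second sum is at least $1-w_{++}(t)\ge-1/T$. In the third sum the $q_j$ cancel, since both matrices have column sums $s$. Thus

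$$D(t)\le C_1L\,\big(g(t)+1/T\big).$$

III. Let $G^*=\sum_ir_i\alpha_i\log\alpha_i=-\sum_js_j\log\beta_j$, and $G(t)=\sum_ir_i\rho_i(t)\log\rho_i(t)-G^*$. We have

$$G(t)=\sum_ir_i\rho_i(t)\log\frac{\rho_i(t)}{\alpha_i}+\sum_{a_{ij}>0}a_{ij}(t)\log(\alpha_i\beta_j).$$

The last sum is nonnegative, and relative entropy dominates the squared Hellinger distance. So $G(t)$ is at least the left side of (ii).

Jensen's inequality and (1) give $G(t)\ge\sum_js_j\log\tau_j-G^*\ge G(t+2)$. With Pinsker's inequality,

$$D(t)-D(t+2)=\sum_ir_i\alpha_i\log\frac{\alpha_i}{\rho_i(t)}+\sum_js_j\log\tau_j-G^*\ \ge\ \tfrac12g(t)^2+G(t+2).$$

We may assume $T\ge8$. Let $T_1$ be the largest even number up to $T/2$. If $D(T_1)>2C_1L/T$, then $g(t)\ge D(t)/(2C_1L)$ for $t\le T_1$. In that case $1/D$ grows by at least $1/(8C_1^2L^2)$ in every two steps up to $T_1$. In either case $D(T_1)\le CL^2/T$.

Summing the last display from $T_1$ to $T-2$ yields $(T-T_1)G(T)/2\le D(T_1)$, which proves (ii). Part (iii) follows from the Cauchy–Schwarz inequality and $f(t)-\lambda\le g(t)/2$. □

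Let $I$ and $J$ be nonempty and $0<\xi\le1$. We call $(I,J)$ *$\xi$-linked* at the even step $t$ when $\nu_{I_1\times J_2}+\nu_{I_2\times J_1}\ge\xi$ for all partitions $I=I_1\cup I_2$ and $J=J_1\cup J_2$ into nonempty sets.

LEMMA 2 (CONTRACTION). *Let $(I,J)$ be $\xi$-linked at the even step $t\ge2$, with crossing mass $\Lambda$ in $A(t+1)$. Then*

$$V_I(t+2)\le\Big(1-\frac{\xi}{2n}\Big)V_I(t)+\frac{2\Lambda\Delta(t)}{\mu^2},\qquad |\tau_j-m_I|\le\frac{V_I(t)}{\sqrt\mu}+\frac{\Lambda\Delta(t)}{\mu^2}\quad(j\in J).$$

PROOF. I. For $j\in J$ let $\bar\tau_j$ be the mean of $\rho_i=\rho_i(t)$ over $i\in I$, with weights $\nu_{ij}$. Let $m$ be the corresponding mean over all of $I\times J$. A mean whose weights all vanish is taken to be $m_I$. By (1), $|\tau_j-\bar\tau_j|\le\Lambda\Delta/\mu^2$. Together with $|\rho_i-m_I|\le V_I/\sqrt\mu$ this gives the second claim.

Put

$$\mathcal V=\sum_{I\times J}\nu_{ij}(\rho_i-m)^2\le V_I(t)^2,\qquad \mathcal D=\sum_{I\times J}\nu_{ij}(\rho_i-\bar\tau_j)^2,$$

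so that $\sum_{I\times J}\nu_{ij}(\bar\tau_j-m)^2=\mathcal V-\mathcal D$. For $i\in I$, the number $\rho_i(t+2)-m$ differs from $\sum_{j\in J}\nu_{ij}(\bar\tau_j-m)/r_i$ by at most $2\Lambda\Delta/\mu^2$. The Cauchy–Schwarz and triangle inequalities give

$$V_I(t+2)\le\sqrt{\mathcal V-\mathcal D}+2\Lambda\Delta/\mu^2.$$

II. It remains to show $\mathcal V\le n\mathcal D/\xi$. Order the values $\rho_i$, $i\in I$, and $\bar\tau_j$, $j\in J$. Each spacing $d$ between consecutive values divides the pair into an upper part $(I_1,J_1)$ and a lower part $(I_2,J_2)$. Put $x_d=\nu_{I_1\times J_2}+\nu_{I_2\times J_1}$ and $y_d=\min\{\nu_{I_1\times J},\nu_{I_2\times J}\}$. Then $\mathcal D\ge\sum d^2x_d$. Up to a constant, $\rho$ is the sum of the indicators of the sets $I_1$, each multiplied by its $d$. Hence $\sqrt{\mathcal V}\le\sum d\sqrt{y_d}$.

If the four sets are nonempty, then $y_d\le1\le x_d/\xi$. If $I_1$ or $I_2$ is empty, then $y_d=0$. If $J_1$ or $J_2$ is empty, then $y_d\le x_d$. Therefore $\mathcal V\le n\sum d^2y_d\le n\mathcal D/\xi$. □

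LEMMA 3 (EXPONENTIAL DECAY). *Suppose $\gamma>0$, and put $S=C(\gamma\sqrt\mu)^{-1}\log\big(1/(\gamma\mu)\big)$ with $C$ sufficiently large. Then $f(t)-\lambda\le e^{-t/S}$ for all $t\ge S$.*

PROOF. For $u\ge S/4$ the ratio $L(u)/u$ is at most a small multiple of $\gamma\sqrt\mu$, as small as we please when $C$ is large. By monotonicity it suffices to prove $f(t)-\lambda\le e^{CL-c\gamma t}$ for even $t\ge S/2$.

Suppose $\lambda=0$. For even $u\ge t/2$, Lemma 1 gives $|\nu_{+J}-s_J|\le f(u+1)\le\gamma/2$ for every $J$. By (2) the whole table is $\gamma/2$-linked. Its crossing mass is zero, so Lemma 2 bounds its $V(t)$ by $\mu^{-1}e^{-c\gamma t}$. Now apply (3), with $Z$ the whole table.

Suppose $\lambda>0$. Then every level is proper, whence $|\theta-1|\ge\gamma$ and $|\sqrt\theta-1|\ge\gamma/3$. By Lemma 1(ii), all $\rho_i(t)$ lie on the same side of one as their limits. So (3) applies with no level set aside. Positive cells joining the two groups have $\alpha_i\beta_j\ge1+\gamma$, and Lemma 1(i) bounds $X(t)$ by $e^{CL-c\gamma t}$. □

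**4. The Error Near a Single Cut.** A large integer $N$ and a small number $\gamma_0>0$, both depending only on $A$, will be fixed in the proof of Theorem 1. Put $\eta=\gamma^{1/N}$. We take $\gamma_0$ so small that $\gamma\le\gamma_0$ implies $2\gamma\le\eta\le1/2$.

The marginals are called *simple* when $0<\gamma\le\gamma_0$, $\mu\ge\eta$, and all proper pairs other than one pair and its complement have gap at least $\eta$. Those two pairs are called *tight*. Apart from them, the empty pair, and the whole table, every pair then has gap at least $\eta$. Simple marginals are called *critical* when one of the tight pairs is a cut and $\lambda\le\gamma$.

A cut $(I,J)$ defines two *block problems*. One fits the $I\times J$ block of $A$ to the marginals $r_i/r_I$ and $s_j/s_J$. The other is defined likewise for $I'\times J'$.

LEMMA 4 (BLOCKS). (i) *If both block problems of a cut $(I,J)$ are solvable, then $\lambda\le|r_I-s_J|$.*

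(ii) *Simple marginals with a tight cut are critical if and only if both of its block problems are solvable.*

PROOF. (i) Multiply the two solutions by $s_J$ and $s_{J'}$. Together they form a matrix $Y$ that has the zeros of $A$ and column sums $s$, and whose rows fall short of $r$ by a total of $|r_I-s_J|$. For every row set $I_1$ we get $r_{I_1}-|r_I-s_J|\le y_{I_1+}\le s_{J_A(I_1)}$.

(ii) One direction follows from (i). For the other, let $\lambda\le\gamma$. Take a nonempty $I_1\subseteq I$ and $J_1=J_A(I_1)\subseteq J$. Then $r_{I_1}-s_{J_1}\le\lambda<\eta$. Unless $(I_1,J_1)=(I,J)$, the gap of this pair is at least $\eta$, and so $r_{I_1}\le s_{J_1}-\eta$.

Next take a nonempty $I_1\subseteq I'$ and $J_1=J_A(I_1)\cap J'$. The same argument for $(I\cup I_1,J\cup J_1)$ gives $r_{I_1}\le s_{J_1}-\eta+\gamma$, unless $(I_1,J_1)=(I',J')$.

Rescaling the row marginals of a block to its column total changes $r_{I_1}$ by at most $\gamma$. Since $\eta\ge2\gamma$, both block problems satisfy the inequalities for solvability. □

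THEOREM 1 (ERROR PROFILE). *For suitable $N$ and $\gamma_0$, the following holds for all simple marginals and all $t\ge\gamma^{-1/2}$.*

(i) *If the marginals are critical with tight cut $(I,J)$, and $\kappa=1/(r_Ir_{I'})$, then*

$$f(t)-\lambda=\frac{\gamma}{e^{\gamma\psi(t)}-1},\qquad\text{where}\quad(1-\eta)\frac{\kappa t}2\le\psi(t)\le(1+\eta)\frac{\kappa t}2 .$$

(ii) *If they are not critical, then $f(t)-\lambda\le e^{-\sqrt\gamma\,t}$.*

PROOF. We take $N\ge13$, and choose $\gamma_0$ last, so that $\eta$ is as small as needed. Steps are even unless stated otherwise. Parts I–IV prove (i), and parts V–VI prove (ii).

I. Put $x=r_I$ and $\delta=r_I-s_J=\pm\gamma$. Define

$$z=z(t)=a_{I'\times J}(t)>0,\qquad y=y(t)=\delta+z(t)=r_I-a_{I+}(t),\qquad V=V_I+V_{I'}.$$

Then $m_I=1-y/x$ and $m_{I'}=1+y/(1-x)$. Hence $m_{I'}-m_I=\kappa y$, where $4\le\kappa\le2/\eta$.

Let $t_0$ be the first even number beyond $\eta^{-11}$. For $t\ge t_0$, Lemma 1 and $\lambda\le\gamma$ give $f(t)\le\eta^{10}$. It follows that

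$$|\rho_i-1|\le\eta^9,\qquad\Delta\le2\eta^9,\qquad|y|\le\eta^{10},\qquad z\le2\eta^{10}.$$

The crossing mass of the cut in $A(t+1)$ is at most $2z$. By (2), both $(I,J)$ and $(I',J')$ are $\eta/2$-linked. Lemma 2 yields

$$V(t+2)\le\Big(1-\frac\eta{4n}\Big)V+\frac{8z\Delta}{\eta^2}. \tag{4}$$

It also yields, for $i\in I'$ and $j\in J$,

$$\tau_j-\rho_i=-\kappa y+O\big(V/\eta+z\Delta/\eta^2\big),\qquad\text{while}\qquad z(t+2)-z(t)=\sum_{I'\times J}a_{ij}(t)\frac{\tau_j-\rho_i}{\rho_i}. \tag{5}$$

Since $|\tau_j-\rho_i|\le\Delta$, we always have $z(t+2)/z(t)=1+O(\eta^9)$.

II. We show that at $t=2t_0$,

$$y>0\quad\text{and}\quad V\le\eta^3y. \tag{6}$$

From $\lambda\le\gamma$ we get $|\alpha_i-1|\le\gamma/\eta$, and so $\log(\alpha_i\beta_j)\le3\gamma/\eta$. Lemma 1(i) now gives $z(t)\ge\eta^K$ for $t_0\le t\le2t_0$, with an integer $K\ge11$ that depends on $A$ but not on $N$. We fix $N=2K+2n+6$.

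By (4),

$$\frac{V(t+2)}{z(t+2)}\le\Big(1-\frac{\eta}{8n}\Big)\frac{V(t)}{z(t)}+17\eta^7.$$

This ratio is at most $\eta^{-K}$ at $t_0$, and hence at most $\eta^4$ at $2t_0$. At that step $\gamma\le z/2$, so $y\ge z/2$, and (6) follows.

III. Suppose (6) holds at $t$. Then $\Delta\le\kappa y+2V/\eta\le3y/\eta$, and so $z\Delta/\eta^2\le6\eta^7y$. By (5),

$$z(t+2)-z(t)=y(t+2)-y(t)=-\kappa yz\,\big(1+O(\eta^2)\big). \tag{7}$$

In particular $y(t+2)\ge(1-\eta^8)y$. By (4), $V(t+2)\le(1-\eta/(4n))\eta^3y+48\eta^7y\le\eta^3y(t+2)$. Thus (6) holds for all $t\ge2t_0$.

Under (6), each $\rho_i$ is within $\eta^2y$ of $m_I$ or $m_{I'}$, respectively. So all rows in $I$ are underweighted and all rows in $I'$ are overweighted. Therefore $f(t)=y(t)$.

IV. Define

$$\psi(t)=\frac1\delta\log\frac{y(t)}{z(t)}=\int_{z(t)}^\infty\frac{dv}{v(v+\delta)}.$$

Between $z(t+2)$ and $z(t)$, both factors in the denominator vary by a relative amount $O(\eta^8)$. Hence (7) gives $\psi(t+2)-\psi(t)=\kappa(1+O(\eta^2))$. Moreover $0<\psi(2t_0)\le1/\min\{y,z\}\le2\eta^{-K}$. It follows that

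$$\psi(t)=\frac{\kappa t}2\big(1+O(\eta^2)\big)\qquad\text{for }t\ge\gamma^{-1/2}/2.$$

Solving for $y$ gives

$$f(t)=\frac{\delta}{1-e^{-\delta\psi(t)}}=\max\{\delta,0\}+\frac{\gamma}{e^{\gamma\psi(t)}-1}.$$

Letting $t\to\infty$ identifies the first term as $\lambda$. Odd steps follow by monotonicity of $f$, and (i) is proved.

V. Let the marginals be simple but not critical. For $u\ge\gamma^{-1/2}/4$ we have $L(u)/u\le\eta^{n+2}$. Since $\sqrt\gamma\le\eta^{n+3}$, it suffices to prove $f(t)-\lambda\le e^{CL-c\eta^nt}$ for $t\ge\gamma^{-1/2}/2$.

First let $\lambda=0$. We claim that the whole table is $\eta^n$-linked at each such $u$. Lemma 2 and (3) then finish this case.

By (2) and Lemma 1, every pair with gap at least $\eta$ has crossing mass at least $\eta/2$ in $A(u+1)$. If the claim fails, a tight pair $(I,J)$ therefore has crossing mass below $\eta^n$. Call a cell *heavy* when $\nu_{ij}\ge\eta/(2k\ell)$. A component of the graph of heavy cells has crossing mass below $\eta/2$, so it is tight or the whole table. No heavy cell crosses $(I,J)$. Hence the components are $(I,J)$ and $(I',J')$.

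Neither component is a cut, because the marginals are not critical. So there are positive cells $(i,j')\in I\times J'$ and $(i',j)\in I'\times J$. Join $j'$ to $i'$ and $j$ to $i$ by heavy paths. In the resulting cycle, both chosen cells are traversed from row to column. Divide the product of the entries traversed in this direction by the product of the others. Scaling does not change this quotient, so it is at least $c$. The denominator has at most $n/2$ factors, all heavy. Thus $\nu_{ij'}\nu_{i'j}\ge c\eta^{n/2}$, which contradicts $\nu_{ij'}\nu_{i'j}<\eta^{2n}$.

VI. Now let $\lambda>0$, so that all levels are proper. If both tight pairs were levels, the one with the smaller $\theta$ would be a cut and $\lambda$ would equal $\gamma$. The marginals would then be critical. So at most one level $Z$ is tight. It has $|\theta-1|\le\gamma/\eta\le\eta/2$, while the other levels have $|\theta-1|\ge\eta$.

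By Lemma 1(ii), inequality (3) applies. Positive cells joining different groups have $\alpha_i\beta_j\ge1+\eta/3$. Hence $X(u)\le e^{-c\eta u}$, by Lemma 1(i).

It remains to bound $V_Z$. For a partition of $Z$ into $(I_1,J_1)$ and $(I_2,J_2)$, with all four sets nonempty, (2) gives

$$a_{I_1\times J_2}(u)+a_{I_2\times J_1}(u)\ge\eta-\gamma-g(u)-X(u)\ge\eta/2.$$

All divisors $\rho_i(u)$ and $\sigma_j(u+1)$ are at most $1/\eta$. So $Z$ is $\eta^2/2$-linked, with crossing mass at most $X(u+2)/\eta$ in $A(u+1)$. Lemma 2 yields

$$V_Z(u+2)\le\Big(1-\frac{\eta^2}{4n}\Big)V_Z(u)+2\eta^{-4}X(u+2).$$

Iterating from $t/2$ to $t$ gives $V_Z(t)\le e^{CL-c\eta^2t}$, and (3) completes the proof. □

For small $\gamma t$, the profile in (i) is close to $2r_Ir_{I'}/t$. This agrees with the leading term found by Holmes (2026) for $\gamma=0$.

**5. Averaging over the Marginals.** Let $(r,s)$ be random, with a Lipschitz density $\varphi$ relative to the uniform distribution on the product of the two probability simplices.

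Fix a cut $(I,J)$. As coordinates use $x=r_I$, $\delta=r_I-s_J$, and the collection $\zeta$ of the four normalized marginal vectors of the block problems. Under the uniform distribution, $r_I$, $s_J$ and the four vectors are independent. The vectors are uniform, and $r_I$ and $s_J$ have beta distributions with parameters $(|I|,|I'|)$ and $(|J|,|J'|)$.

Let $\varphi_{IJ}(x,\delta,\zeta)$ be the density of the marginals in these coordinates, with $d\zeta$ denoting the uniform distribution. On its domain it is bounded, and Lipschitz in $\delta$. Define a measure on $(0,1)$ and its moments by

$$P_0(dx)=\sum_{\text{cuts }(I,J)}\Big(\int_{\text{both block problems solvable}}\varphi_{IJ}(x,0,\zeta)\,d\zeta\Big)dx,\qquad M_q=\int_0^1x^q(1-x)^q\,P_0(dx).$$

These depend only on $\varphi$ and on the zeros of $A$.

For $0<|\delta|\le\gamma_0$, define $P_\delta$ in the same way from $\varphi_{IJ}(x,\delta,\zeta)$, integrating over those $\zeta$ that make the marginals critical with tight cut $(I,J)$. Critical marginals have exactly one tight cut. So $P_\delta(dx)\,d\delta$ is the distribution of $(x,\delta)$ on the critical set.

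LEMMA 5 (REMAINDERS). (i) *The total variation of $P_\delta-P_0$ is at most $C|\delta|^{1/N}$.*

(ii) *On the set of marginals that are not critical there is a random variable $S\ge1$, with $S^{1+c}$ integrable, such that almost surely $f(t)-\lambda\le e^{-t/S}$ for all $t\ge S$.*

PROOF. (i) On the product of simplices, the functions $r_I-s_J$ of two proper pairs have linearly independent gradients, unless the pairs are equal or complementary. The same is true of such a function and a single marginal.

So on the hyperplane $r_I-s_J=\delta$, the set where a marginal or the gap of another proper pair is below $|\delta|^{1/N}$ has measure $O(|\delta|^{1/N})$. Off this set the marginals are simple, and by Lemma 4 they are critical exactly when both block problems are solvable. Replacing $\varphi_{IJ}(x,\delta,\zeta)$ by $\varphi_{IJ}(x,0,\zeta)$ costs $O(|\delta|)$.

(ii) For simple marginals take $S=\gamma^{-1/2}$, by Theorem 1(ii). Since $\mathbb P(\gamma\le u)\le Cu$, its moments of order below two are finite.

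For the other marginals take $S$ from Lemma 3. With $b=1/(4N)$ we have $S^{1+b/2}\le C(\gamma\sqrt\mu)^{-1-b}$. This is integrable on $\{\gamma>\gamma_0\}$, because $\mathbb P(\mu\le v)\le Cv$.

On $\{\gamma\le\gamma_0\}$, let $\gamma'$ be the minimum of $\mu$ and of the gaps of all proper pairs other than a minimizing pair and its complement. Marginals that are not simple have $\gamma'<\gamma^{1/N}$. Linear independence gives $\mathbb P(\gamma\le u,\ \gamma'\le v)\le Cuv$. Summing over powers $u,v$ of $1/2$, we bound the integral by

$$C\sum_u\ \sum_{v\le2u^{1/N}}uv\,(u\sqrt v)^{-1-b}\le C\sum_uu^{(1-b)/(2N)-b}<\infty.\qquad\square$$

THEOREM 2 (MEAN ERROR). *Let $A$ be connected, and let the marginals have a Lipschitz density. Then, for some $c>0$ and as $t\to\infty$,*

$$\mathbb Ef(t)=\mathbb E\lambda+\frac{4\pi^2}3\,\frac{M_2}{t^2}+O(t^{-2-c}).$$

PROOF. I. We have $f(t)\le1$. By Lemma 1 and monotonicity, $f(t)-\lambda\le C(\log t)/t$ outside the event $\mu<t^{-3}$, whose probability is $O(t^{-3})$. So an event of probability $O(t^{-1-c})$ contributes $O(t^{-2-c/2})$ to the mean of $f(t)-\lambda$.

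We may therefore discard the event $\gamma<t^{-3/2}$. By Lemma 5(ii) and Markov's inequality, we may also discard the marginals that are not critical and have $S>t^{1-c'}$, for a small $c'>0$. The other marginals that are not critical contribute at most $\exp(-t^{c'})$.

II. For the remaining critical marginals $t\ge\gamma^{-1/2}$, so Theorem 1(i) applies, and $\psi(t)\ge t$. Those with $\gamma>t^{-1/2}$ contribute $O(e^{-\sqrt t})$.

For $t^{-3/2}\le|\delta|\le t^{-1/2}$ put $\eta_t=t^{-1/(2N)}$. Then $f(t)-\lambda$ lies between the two functions

$$\frac{|\delta|}{\exp\big((1\pm\eta_t)\kappa t|\delta|/2\big)-1},\qquad\kappa=\frac1{x(1-x)}.$$

Both are at most $|\delta|/(e^{t|\delta|}-1)$, which is at most $1/t$ and has integral $O(t^{-2})$. Replacing $P_\delta$ by $P_0$ thus costs $O(\eta_tt^{-2})$. Extending the integration to all real $\delta$ costs $O(t^{-5/2})$. Finally,

$$\int_{-\infty}^\infty\frac{|\delta|\,d\delta}{e^{\kappa t|\delta|/2}-1}=2\cdot\frac{\pi^2}6\cdot\frac4{\kappa^2t^2}=\frac{4\pi^2}3\,\frac{x^2(1-x)^2}{t^2},$$

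and the factors $1\pm\eta_t$ change this by $O(\eta_tt^{-2})$. Integration against $P_0$ completes the proof. □

THEOREM 3 (MEAN NUMBER OF STEPS). *Under the same assumptions, $T_\epsilon=\min\{t\ge1: f(t)\le\lambda+\epsilon\}$ satisfies, as $\epsilon\to0$,*

$$\mathbb E\,T_\epsilon=2M_1\log^2\frac1\epsilon+O\Big(\log\frac1\epsilon\Big).$$

PROOF. Marginals that are not critical have $T_\epsilon\le1+S+S\log(1/\epsilon)$. By Lemma 5(ii) they contribute $O(\log(1/\epsilon))$.

For critical marginals and $t\ge\gamma^{-1/2}$, the inequality $f(t)\le\lambda+\epsilon$ means $\psi(t)\ge\gamma^{-1}\log(1+\gamma/\epsilon)$. Theorem 1(i) and monotonicity of $f$ give

$$T_\epsilon=\big(1+O(\gamma^{1/N})\big)\frac{2x(1-x)}{\gamma}\log\Big(1+\frac\gamma\epsilon\Big)+O(\gamma^{-1/2}).$$

The last term has finite mean. The relative error, and the replacement of $P_\delta$ by $P_0$, contribute at most

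$$C\int_0^{\gamma_0}\gamma^{1/N-1}\log(1+\gamma/\epsilon)\,d\gamma=O(\log(1/\epsilon)).$$

The two signs of $\delta$ contribute equally to the main term, which is

$$4M_1\int_0^{\gamma_0}\log\Big(1+\frac\gamma\epsilon\Big)\frac{d\gamma}\gamma=2M_1\log^2\frac1\epsilon+O\Big(\log\frac1\epsilon\Big).\qquad\square$$

By Lemma 3, almost every individual instance needs only $O(\log(1/\epsilon))$ steps. When $M_1>0$, the mean is larger by a logarithmic factor.

**6. Uniform Marginals.** A *hypertree* of a block of $A$ is a vector of row degrees that is attained by some spanning tree of its bipartite graph. A disconnected block has none.

For a block with $k_1$ rows and $\ell_1$ columns, the solvable marginals form its *root polytope*. The normalized volume of that polytope is the number $H$ of hypertrees (Postnikov 2009, Section 12; Kálmán and Postnikov 2017). Equivalently, uniform marginals are solvable with probability $H/\binom{k_1+\ell_1-2}{k_1-1}$.

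For a cut, let the two blocks have sizes $k_1\times\ell_1$ and $k_2\times\ell_2$. Let $n_1,n_2$ be their numbers of lines and $H_1,H_2$ their numbers of hypertrees.

THEOREM 4 (CONSTANTS). *For connected $A$ and uniform marginals,*

$$M_1=\frac{(k-1)!\,(\ell-1)!}{(n-1)!}\sum_{\text{cuts}}(n_1-1)(n_2-1)H_1H_2,$$

$$M_2=\frac{(k-1)!\,(\ell-1)!}{(n+1)!}\sum_{\text{cuts}}n_1(n_1-1)\,n_2(n_2-1)\,H_1H_2.$$

*Both constants are positive if and only if $A$ has a zero entry. They satisfy $M_1<n/4$ and $M_2<n/16$.*

PROOF. I. Multiply the two beta densities at $x$ by the two probabilities of solvability. This shows that a cut contributes to $P_0$ the density

$$H_1H_2\,(k-1)!\,(\ell-1)!\ \frac{x^{n_1-2}(1-x)^{n_2-2}}{(n_1-2)!\,(n_2-2)!}.$$

The formulas follow from the beta integral.

II. A positive matrix has no cuts. Suppose instead that $a_{ij}=0$. Delete row $i$ and the columns in $J_A(\{i\})$, and let $(I',J')$ be the component of column $j$ in what remains. It contains a row, and its complement $(I,J)$ is a cut. The deleted lines form a star, to which all other components are attached because $A$ is connected. So both blocks are connected, and $H_1H_2>0$.

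III. For each cut consider the event that both block problems are solvable and $r_I>s_J$. On this event $\lambda=r_I-s_J$, by Lemma 4(i) and the formula for $\lambda$. The events of different cuts are therefore disjoint up to null sets.

Realize $r_I$ as the $k_1$-th smallest of $k-1$ independent uniform variables, and $s_J$ as the $\ell_1$-th smallest of $\ell-1$ further ones. There are $\binom{n-2}{k-1}$ equally likely interleavings. In $\binom{n_1-2}{k_1-1}\binom{n_2-2}{k_2-1}$ of them, $s_J$ immediately precedes $r_I$. By independence, the event of the cut has probability at least $H_1H_2/\binom{n-2}{k-1}$.

It follows that $\sum H_1H_2\le\binom{n-2}{k-1}$. Hence $M_1\le(n-2)^2/(4(n-1))<n/4$, and $M_2\le M_1/4<n/16$. □

EXAMPLE 1. The matrix $\left(\begin{smallmatrix}30&0\\10&20\end{smallmatrix}\right)$ of Pukelsheim and Simeone has one cut, with $n_1=n_2=2$ and $H_1=H_2=1$. Thus $M_1=1/6$ and $M_2=1/30$. The limit $\lambda=\max\{r_1-s_1,0\}$ has mean $1/6$. This gives the two formulas in the Introduction, and they remain true for any three positive weights in these positions.

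EXAMPLE 2. Let $A$ be $k\times k$, with $a_{ij}>0$ exactly when $j\le i$. The cuts with connected blocks are $I=J=\{1,\dots,m\}$, for $0<m<k$. A triangular block of size $m$ is solvable with probability $1/m$, because almost surely exactly one cyclic shift of the differences of its marginals has no positive partial sum. So $H_1$ is a Catalan number, and $(2m-1)H_1=\binom{2m}m/2$. From $\sum_{m=0}^k\binom{2m}m\binom{2k-2m}{k-m}=4^k$ we obtain

$$2M_1=\frac1k\Big(4^k\Big/\binom{2k}k-2\Big)\sim\sqrt{\frac\pi k}\qquad(k\to\infty).$$

The leading coefficient in the mean number of steps thus tends to zero as the triangular table grows.

EXAMPLE 3. Let $A$ be $2m\times2m$ and positive except for one $m\times m$ block of zeros. Only one cut has connected blocks, and

$$2M_1=\frac{2(2m-1)^2}{4m-1}\binom{2m-2}{m-1}^2\Big/\binom{4m-2}{2m-1}\sim\sqrt{\frac n{8\pi}}\qquad(m\to\infty).$$

The largest value of $M_1$ over patterns with $n=4m$ lines is therefore of order between $\sqrt n$ and $n$. We have not determined the exact order. Theorems 2 and 3 concern a fixed matrix, and we do not claim that their remainder terms are uniform in its size or in its weights.
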